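# Last-Iterate Privacy of Public Data-Assisted Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy gradient descent on a strongly convex loss forgets its past: if only the final model is released, the privacy loss stays bounded however long training runs. We ask whether this remains true for PDA-DPMD, the algorithm of Amid et al. that uses the public loss as a mirror map.

We determine the exact worst-case privacy of its last iterate. There is a sharp threshold, past which hiding the intermediate models gives no improvement over composition. For linear regression the privacy loss is always bounded, but it is larger than for gradient descent by the logarithm of the public condition number, and this is tight.

Our main result is that, among separable mirror maps, only the quadratic ones always forget. For every other one and every sufficiently small step size, there are constraint sets of polynomial dimension on which composition is nearly tight for the last iterate. This holds even when the private loss equals the public loss and training starts at the optimum.

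## 1 Introduction

The standard privacy analysis of differentially private (DP) gradient descent charges for each of its $T$ steps, as if every intermediate model were published. Privacy amplification by iteration [12] gives better guarantees when only the last model is released. On smooth, strongly convex losses, the total charge is bounded independently of $T$ and of the dimension [8, 15, 1]. Bok, Su and Altschuler [6] found its exact value.

Amid et al. [2] proposed Public Data-Assisted DP Mirror Descent (PDA-DPMD), which keeps the noisy private gradients and uses the loss on a public dataset as the mirror map. Their privacy proof uses composition. However, their analysis of linear regression shows that the private loss is well conditioned relative to the public loss, and that the steps are contractive. These are the properties on which amplification rests.

In this paper, we ask: *if the public loss describes the geometry of the private loss well, does the last iterate of PDA-DPMD have bounded privacy loss?* We show that the answer can be no even when the description is perfect.

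**Geometry of the Noise vs. Geometry of the Step:** PDA-DPMD adds isotropic noise to the gradient, but makes progress in the geometry of the public loss. This difference is the source of the "noise stability" in [2], and it also obstructs amplification. A quadratic mirror map has one fixed geometry, so the cost of converting between the two is paid once. With a non-quadratic mirror map, the noise keeps moving the iterate between regions of different curvature, and the cost can recur at every step.

**Prior Work on Hidden Iterates:** The results above concern Euclidean updates. Asi et al. [4] showed that mirror descent steps need not be contractive. This blocks the usual proof, but leaves open whether amplification itself fails. Annamalai [3] constructed non-convex losses for which the last iterate of DP-SGD leaks as much as all iterates together, and Cebere et al. [7] gave related auditing results. To our knowledge, no such failure was known for mirror descent on strongly convex losses. A different kind of guarantee, which grows with the diameter of the domain, is available for bounded domains [1]. We do not study that kind here.

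**Borrowed Techniques:** Our upper bounds use the shifting method of [12, 1, 6], written as a coupling in the spirit of [5]. Our main lower bound compares interacting coordinates with independent ones, as in propagation of chaos [14]. It tunes their interaction to a critical point, where mean-field systems are known to relax slowly [9].

### 1.1 Problem Formulation

Let $\mathcal C\subseteq\mathbb R^p$ be closed and convex. Let $\Psi$ be the public loss, and let $\mathcal L,\mathcal L'$ be the empirical losses of two neighboring private datasets. All three are $C^2$ near $\mathcal C$. Fix $\kappa\ge1$ and $\omega\in[0,1)$. Call a pair of symmetric matrices $(M,H)$ *admissible* if
$$I\preceq M\preceq\kappa I,\qquad (1-\omega)M\preceq H\preceq(1+\omega)M .$$

**Assumption 1.1.** Everywhere on $\mathcal C$, the pairs $(\nabla^2\Psi,\nabla^2\mathcal L)$ and $(\nabla^2\Psi,\nabla^2\mathcal L')$ are admissible, and $\|\nabla\mathcal L-\nabla\mathcal L'\|\le\Delta$.

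Thus $\kappa$ is the condition number of the public loss, and $\omega$ is the mismatch between the public and private geometries. The condition on $H$ is relative smoothness and strong convexity [13]. For linear regression, the conclusion of [2, Lemma 4.6] gives it with constant $\omega$, after rescaling. If it holds for the loss of every record, then our upper bounds apply to all neighboring datasets and are DP guarantees.

We run $T$ steps with step size $\eta\in(0,1)$ and gradient noise $\mathcal N(0,\sigma^2I)$. Define the *effective number of steps* $T_{\sf eff}$ as the smallest number such that the laws of the last iterate under $\mathcal L$ and $\mathcal L'$ satisfy $(\Delta\sqrt{T_{\sf eff}}/\sigma)$-Gaussian DP (Section 2). Composition gives $T_{\sf eff}\le T$. For gradient descent with $\kappa=1$ and $\omega=0$, amplification gives $T_{\sf eff}\le2/\eta$.

### 1.2 Our Contributions

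**Exact Worst-Case Privacy:** Theorem 3.1 computes the supremum of $T_{\sf eff}$, with and without constraints. It is either bounded in $T$ or equal to $T$.

- Without constraints, the transition occurs at a mismatch $\omega$ of order $1/\sqrt\kappa$. Matching the private Hessian up to a constant factor is therefore not enough.
- With constraints, there is a transition even as $\omega\to0$. It occurs at $\eta=(\sqrt\kappa-1)^2/(\kappa+1)$, and amplification is lost for *smaller* step sizes.

**Tight Bounds for Linear Regression:** For quadratic mirror maps and constant $\omega\in(0,1)$, the worst case is $T_{\sf eff}=\Theta(\min\{T,\log(2\kappa)/\eta\})$ (Theorem 4.1). The lower bound is a least squares problem in which one label changes.

**Failure for Every Non-quadratic Separable Mirror Map:** Let $\Psi(\theta)=\sum_j\psi(\theta_j)$, where $\psi$ is $C^3$, has $\psi''>0$, and is not quadratic. Fix any per-step noise level $\eta\sigma$ and any sufficiently small $\eta$. Theorem 5.1 gives polytopes of dimension $\mathrm{poly}(T)$ on which
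$$T_{\sf eff}\ge(1-O(\eta)-o(1))\,T,$$
with $\mathcal L=\Psi$. It also shows that the original form of amplification [12] fails: a record used only in the first step can remain detectable after any number of further steps.

### 1.3 Organization

Section 2 recalls Gaussian DP and mirror maps. Section 3 describes the algorithm and gives its exact privacy guarantee. Section 4 treats linear regression, and Section 5 treats non-quadratic mirror maps. Appendix A lists notation, and Appendix B proves the lower bound in Theorem 3.1.

## 2 Background

**Gaussian Differential Privacy:** Let $\Phi$ be the standard normal distribution function. Two laws $P,P'$ satisfy $\mu$-GDP [10] if $P'(S)\le\Phi(\Phi^{-1}(P(S))+\mu)$ for every event $S$, and likewise with $P,P'$ exchanged. We use three facts from [10].

- Two normal laws with equal variance, whose means are $\mu$ standard deviations apart, satisfy $\mu$-GDP and no better.
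- GDP is preserved by post-processing.
- An adaptive composition of $\mu_t$-GDP steps is $(\sum_t\mu_t^2)^{1/2}$-GDP.

**Mirror Maps:** The Bregman divergence of $\Psi$ is $B_\Psi(\theta,\theta')=\Psi(\theta)-\Psi(\theta')-\langle\nabla\Psi(\theta'),\theta-\theta'\rangle$. It is unchanged if a linear function is added to $\Psi$. A dual vector $v$ determines the model
$$\Pi(v)=\arg\min_{\theta\in\mathcal C}\{\Psi(\theta)-\langle v,\theta\rangle\}.$$

## 3 Algorithm Description and Privacy Guarantee

We study the iteration of [2, Algorithm 1] with a constant step size, and release the last iterate in place of the average. Clipping is replaced by the sensitivity bound in Assumption 1.1.

> **Algorithm 1: PDA-DPMD, last iterate**
> 1. Pre-train: $\theta_0=\arg\min_{\mathcal C}\Psi$.
> 2. For $t=1,\dots,T$, draw $b_t\sim\mathcal N(0,\sigma^2I)$ and set
> $\theta_t=\arg\min_{\theta\in\mathcal C}\{\eta\langle\nabla\mathcal L(\theta_{t-1})+b_t,\theta\rangle+B_\Psi(\theta,\theta_{t-1})\}$.
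> 3. Return $\theta_T$.

Multiplying $\Psi,\mathcal L,\mathcal L',\sigma,\Delta$ by a common constant changes nothing, so the bound $M\succeq I$ is only a normalization. Throughout, write
$$c=1-\eta,\qquad s=\eta\sigma,\qquad \nu=\eta\Delta,\qquad \Gamma=(\nabla\Psi-\eta\nabla\mathcal L)\circ\Pi .$$
Then $\theta_t=\Pi(v_t)$, where $v_0=0$ and
$$v_t=\Gamma(v_{t-1})+sg_t,\qquad g_t\sim\mathcal N(0,I).\tag{1}$$
The corresponding map $\Gamma'$ for $\mathcal L'$ satisfies $\|\Gamma(v)-\Gamma'(v)\|\le\nu$.

Define
$$\rho_{\sf con}=\sup\frac{\|(M-\eta H)u\|}{u^\top Mu},\qquad \rho_{\sf unc}=\sup\|I-\eta HM^{-1}\|,\qquad N_T(\rho)=\frac{\big(\sum_{t=0}^{T-1}\rho^t\big)^2}{\sum_{t=0}^{T-1}\rho^{2t}} .$$
The suprema range over admissible pairs and unit vectors $u$, in all dimensions. Note that $N_T(1)=T$, and that $N_T(\rho)\le(1+\rho)/(1-\rho)$ for $\rho<1$.

**Theorem 3.1.** *Let $\rho=\rho_{\sf con}$ if $\mathcal C$ may be any closed convex set, and let $\rho=\rho_{\sf unc}$ if $\mathcal C=\mathbb R^p$. Under Assumption 1.1,*
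$$T_{\sf eff}\le N_T(\min\{\rho,1\}).$$
*If $\kappa>1$ and $\omega>0$, then in both cases the right side is the supremum of $T_{\sf eff}$, already in dimension four.*

For $\kappa=1$ the bound is the formula of [6]. The next lemma locates the threshold $\rho=1$.

**Lemma 3.2.** *Let $\zeta=(\kappa+1)/(2\sqrt\kappa)$. Then*
$$c\zeta\le\rho_{\sf con}\le c\zeta+\eta\omega\sqrt\kappa,\qquad \rho_{\sf unc}=\eta\omega\zeta+\sqrt{c^2+\eta^2\omega^2(\zeta^2-1)} .$$
*In particular, $\rho_{\sf unc}<1$ if and only if $\omega\zeta<1-\frac\eta2(1-\omega^2)$. Both suprema are attained in dimension two.*

*Proof.* Write $H=M+\omega M^{1/2}EM^{1/2}$, with $E$ symmetric and $\|E\|\le1$.

Since $(M-I)(\kappa I-M)\succeq0$, every unit $u$ satisfies
$$\|Mu\|^2\le(\kappa+1)u^\top Mu-\kappa\le\zeta^2(u^\top Mu)^2.$$
Equality holds for $M=\mathrm{diag}(\kappa,1)$ when $u^\top Mu=2\kappa/(\kappa+1)$. Also $\|(H-M)u\|\le\omega\sqrt\kappa\,u^\top Mu$. This gives the bounds on $\rho_{\sf con}$. Compressing $M$ and $H$ to a plane containing $u$ and $(M-\eta H)u$ preserves admissibility and the ratio, so dimension two suffices.

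For $\rho_{\sf unc}$, we maximize $\|cI-\eta\omega S\|$ with $S=M^{1/2}EM^{-1/2}$. By convexity in $E$, we may assume $E^2=I$. Then $S^2=I$, $S^\top S=(SS^\top)^{-1}$ and $\|S\|^2\le\kappa$. Hence
$$(S\pm S^\top)^2=2I\pm\big(SS^\top+(SS^\top)^{-1}\big).$$
So the symmetric part $X$ and the antisymmetric part $Y$ of $S$ satisfy $\|X\|\le\zeta$ and $\|Y\|^2\le\zeta^2-1$. It follows that
$$\|cI-\eta\omega S\|\le\eta\omega\|X\|+\sqrt{c^2+\eta^2\omega^2\|Y\|^2}$$
is at most the claimed value. Now let $M=\mathrm{diag}(\kappa,1)$ and let $E$ swap the two coordinates. Both norm bounds are then attained. Moreover, $X$ is a multiple of a reflection and $cI-\eta\omega Y$ is a multiple of a rotation, so their norms add. Solving $\rho_{\sf unc}<1$ gives the threshold. ∎

Both of our upper bounds use the following coupling.

**Lemma 3.3.** *Let $a_t$ be a function of $g_1,\dots,g_{t-1}$, with $\|a_t\|\le\bar a_t$ for constants $\bar a_t$. Set $\tilde v_0=0$ and $\tilde v_t=\Gamma'(\tilde v_{t-1})+sg_t+a_t$. If $\tilde v_T=v_T$ always, then $T_{\sf eff}\le\nu^{-2}\sum_t\bar a_t^2$.*

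*Proof.* The vectors $g_1,\dots,g_{t-1}$ can be recovered from $(sg_i+a_i)_{i<t}$. By adaptive composition, the sequences $(sg_t+a_t)_t$ and $(sg_t)_t$ satisfy $s^{-1}(\sum_t\bar a_t^2)^{1/2}$-GDP. Using them as the noise in the iteration for $\mathcal L'$ produces the last iterates for $\mathcal L$ and $\mathcal L'$, respectively. ∎

*Proof of the upper bound in Theorem 3.1.* Given $v,v'$, put $x=\Pi(v)-\Pi(v')$. Let $M,H$ be the averages of $\nabla^2\Psi,\nabla^2\mathcal L$ over the segment between these two points. This pair is admissible. The definition of $\Gamma$ and the optimality conditions for $\Pi$ give
$$\Gamma(v)-\Gamma(v')=(M-\eta H)x,\qquad \langle v-v',x\rangle\ge x^\top Mx.\tag{2}$$
If $\mathcal C=\mathbb R^p$, then $v-v'=Mx$. In either case, $\Gamma$ is $\rho$-Lipschitz.

For $\rho\ge1$, use composition. Otherwise, let $\bar a_t=\nu\rho^{T-t}\sum_{i<T}\rho^i/\sum_{i<T}\rho^{2i}$. Set $r_0=0$ and $r_t=\rho r_{t-1}+\nu-\bar a_t$, so that
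$$\rho^{T-t}r_t=\sum_{i=1}^t\rho^{T-i}(\nu-\bar a_i).$$
The full sum is zero and $\bar a_i$ is increasing. Therefore $r_t\ge0$ and $r_T=0$.

Let $a_t$ be $\Gamma(v_{t-1})-\Gamma'(\tilde v_{t-1})$, shortened if necessary to length $\bar a_t$. By induction, $\|v_t-\tilde v_t\|\le r_t$. Lemma 3.3 applies, with $\sum_t\bar a_t^2=\nu^2N_T(\rho)$. ∎

The matching instances, in Appendix B, use a specially designed mirror map. Their noise is also exponentially small in $T$ compared with the initial distance to the optimum. The lower bounds in the next two sections do not need small noise.

## 4 Case Study: Linear Regression

**Problem setup:** Here $\Psi$ is quadratic, as it is for least squares. We write $M$ for its constant Hessian.

**Theorem 4.1.** *Under Assumption 1.1 with quadratic $\Psi$, for every $\mathcal C$,*
$$T_{\sf eff}\le\min\Big\{T,\ \frac{9+\frac12\log\kappa}{\eta(1-\omega)}\Big\}.$$
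*For every $\omega\in(0,1)$, there are unconstrained least squares problems in dimension $p=1+\big\lfloor\frac{\log\kappa}{2\log(2/\omega)}\big\rfloor$, differing in one label, that satisfy Assumption 1.1 and have*
$$T_{\sf eff}\ge\tfrac15\min\{T,\ p/\eta\}.$$

To interpret the theorem, take $\omega=1/2$. The mirror map removes $\kappa$ from the rate of convergence, which is governed by the factor $1-\eta/2$. It cannot remove $\kappa$ from the privacy loss.

*Proof of the upper bound.* Let $\|v\|_*=\|M^{-1/2}v\|$, so that $\|v\|_*\le\|v\|\le\sqrt\kappa\|v\|_*$. Put $\gamma=1-\eta(1-\omega)$. In (2), we have $\|M^{1/2}x\|\le\|v-v'\|_*$ and $\|I-\eta M^{-1/2}HM^{-1/2}\|\le\gamma$. Thus $\Gamma$ is $\gamma$-Lipschitz in $\|\cdot\|_*$.

Let $T_1=\big\lceil\frac{\log\kappa}{2(1-\gamma)}\big\rceil$ and $T_2=\big\lceil\frac1{1-\gamma}\big\rceil$. If $T<T_1+T_2$, use composition. Otherwise, apply Lemma 3.3 in three phases, tracking the gap $\|v_t-\tilde v_t\|_*$.

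1. Until time $T-T_1-T_2$, take $a_t=0$. The gap is at most $\nu/(1-\gamma)$.
2. For the next $T_1$ steps, take $a_t=(\Gamma-\Gamma')(\tilde v_{t-1})$, which has norm at most $\nu$. The gap contracts by $\gamma$ per step, to at most $\nu/(\sqrt\kappa(1-\gamma))$.
3. For the last $T_2$ steps, add a further shift that reduces the gap by $\nu/\sqrt\kappa$, or to zero if it is smaller. Now $\|a_t\|\le2\nu$, and the gap ends at zero.

Hence $T_{\sf eff}\le T_1+4T_2$, which implies the bound. ∎

*Proof of the lower bound.* Let $E$ be half the adjacency matrix of the path on $\{1,\dots,p\}$, so $\|E\|\le1$. Set
$$M=\mathrm{diag}(1,\kappa,\dots,\kappa),\qquad H=M^{1/2}(I-\omega E)M^{1/2}.$$
Take $\Psi=\frac12\theta^\top M\theta$, $\mathcal L=\frac12\theta^\top H\theta$ and $\mathcal L'=\mathcal L-\Delta\langle\mathbf e_1,\theta\rangle$. Since $H\succ0$, it is the Hessian of a least squares problem with one feature vector parallel to $\mathbf e_1$. Changing the label of that record gives $\mathcal L'$, up to a constant.

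The map $\Gamma$ is $M^{1/2}BM^{-1/2}$, where $B=cI+\eta\omega E$. Define $z_0=0$, $z_1=1$ and $z_{j+1}=(2/\omega)z_j-z_{j-1}$. This sequence is increasing, and $z_j\le(2/\omega)^{j-1}$. So $z=(z_1,\dots,z_p)$ has $\|z\|^2\le\frac43\kappa$.

Consider a walk on the positive integers that stays put with probability $c$, and moves from $j$ to $j\pm1$ with probability $\eta\omega z_{j\pm1}/(2z_j)$. Kill it when it reaches $p+1$. Its transition matrix is $(B_{ij}z_j/z_i)$, so $(B^tz)_j/z_j$ is the probability of surviving $t$ steps from $j$.

Put $h_t=(B^tz)_1\in[0,1]$. A walk from $1$ must visit $j$ before it dies, so $(B^tz)_j\le z_jh_t$. It must also make at least $p$ moves, so Markov's inequality gives $h_t\ge1-t\eta/p$. Therefore
$$h:=\sum_{t<T}h_t\ge\tfrac12\min\{T,p/\eta\}.$$

The statistic $\langle M^{-1/2}z,v_T\rangle$ is a function of $\theta_T$. It is Gaussian under both losses, and its means differ by $\nu h$. Its variance is
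$$s^2\sum_{t<T}\|M^{-1/2}B^tz\|^2\le s^2\big(1+\|z\|^2/\kappa\big)\sum_{t<T}h_t^2\le\tfrac73s^2h.$$
Thus $T_{\sf eff}\ge\frac37h\ge\frac15\min\{T,p/\eta\}$. ∎

## 5 Non-quadratic Mirror Maps

**Problem setup:** Let $\psi$ be a non-quadratic $C^3$ function on an open interval, with $\psi''>0$, and let $\Psi(\theta)=\sum_j\psi(\theta_j)$. Examples include negative entropy and, up to scale, the logistic loss of a balanced public dataset with one-hot features.

Fix $x_-<x_+$ at which the curvatures $M_\pm=\psi''(x_\pm)$ differ, and fix any $s>0$. Put
$$\beta=\frac{M_--M_+}{M_-+M_+},\qquad e_\pm=\psi'(x_\pm),\qquad q=\Phi\Big(-\frac{2\max\{|e_-|,|e_+|\}}{s}\Big).$$
For even $p$, let $w\in\{\pm1\}^p$ equal $+1$ on the first half of the coordinates and $-1$ on the second half. The private losses are
$$\mathcal L=\Psi,\qquad \mathcal L'=\Psi-\Delta\langle w,\theta\rangle/\sqrt p .$$
Thus $\omega=0$, and pre-training finds the exact minimizer of $\mathcal L$.

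**Theorem 5.1.** *Fix $\mu>0$ and $0<\eta\le q^2\beta^2/10$, and let $\sigma=s/\eta$.*

*(a) Let $\Delta=\mu\sigma/\sqrt T$, so that composition gives $\mu$-GDP. There are constraint sets in dimension $O(T^{18})$, each the convex hull of two boxes, for which*
$$\liminf_{T\to\infty}\frac{T_{\sf eff}}T\ge\Big(1-\frac{5\eta}{q^2|\beta|}\Big)^2\ge\frac14 .$$

*(b) Let $\Delta=\mu\sigma$, and suppose the second run uses $\mathcal L'$ in its first step and $\mathcal L$ afterwards. There are such sets in dimension $e^{O(T)}$ for which $\liminf_{T\to\infty}T_{\sf eff}>0$.*

For quadratic $\psi$, by contrast, $T_{\sf eff}\le2/\eta$ in (a) by Theorem 3.1, and $T_{\sf eff}\le1/T$ in (b) by Lemma 3.3 with $\bar a_t=\nu/T$, as in [12]. We make three further observations.

- **The step size condition has the right order.** Suppose $\sup\psi''/\inf\psi''=\kappa$, and put $\beta_*=(\kappa-1)/(\kappa+1)$. By Theorem 3.1 and Lemma 3.2, $T_{\sf eff}$ is bounded when $\eta\ge\beta_*^2$. Part (a) applies to every $\eta<\beta_*^2/40$, for suitable $x_\pm$ and large enough constant $s$.
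- **The losses come from datasets of polynomial size.** In (a), give half of $n$ records each of the losses $\Psi\pm\frac{n\Delta}2\langle w,\theta\rangle/\sqrt p$, and flip one sign to obtain $\mathcal L'$. Gradient norms are at most $L=n\Delta/2+O(\sqrt p)$, so clipping at $L$ is inactive. If $n\gg\sqrt{pT}$, then $\Delta=(1-o(1))2L/n$. Hiding the iterates therefore does not improve the order $L\sqrt T/n$ of the noise in [2].
- **The noise causes the failure.** Without noise, the first run never moves. In the second run of (a), the Bregman distance to the minimizer is nonincreasing [13], so the runs stay within $O(\Delta)$ forever.

The construction confines the coordinates to a window that can slide. The noise presses coordinates against both ends, and the window rests where the pressures balance. When it slides, it displaces the coordinates touching its ends. The noise later carries some of these to the opposite end, where their displacement pushes on the window again. If the curvatures at the two ends differ, this feedback can have a net gain. We tune the gain to cancel the contraction $1-\eta$, so that the position of the window accumulates the gradient differences from all $T$ steps.

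Below, implicit constants may depend on $\psi,x_\pm,s,\eta,\mu$, but not on $T$, $p$ or the time indices.

### 5.1 The Constraint Set

For a parameter $\alpha$ between $0$ and $\beta/2$, let $u_\pm=1\pm\alpha$ and $m_\pm=M_\pm u_\pm$. Define
$$W(\xi)=[x_-+u_-\xi,\ x_++u_+\xi],\qquad \mathcal C=\bigcup_{|\xi|\le\bar\xi}\ \prod_{j=1}^pW(w_j\xi).$$
Here $\bar\xi>0$ is a constant small enough that all these intervals are nondegenerate and lie in the domain of $\psi$. The endpoints are affine in $\xi$, so $\mathcal C$ is the convex hull of the boxes for $\xi=\pm\bar\xi$.

The dual endpoints are
$$e_\pm(\xi)=\psi'(x_\pm+u_\pm\xi)=e_\pm+m_\pm\xi+O(\xi^2).$$
For fixed $\xi$, the minimizer of $\Psi(\theta)-\langle v,\theta\rangle$ over the box is given by
$$\psi'(\theta_j)=\mathrm{median}\{e_-(w_j\xi),\,v_j,\,e_+(w_j\xi)\}.\tag{3}$$
The minimum value is convex in $\xi$, and its derivative is $-R_v(\xi)$, where
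$$R_v(\xi)=\sum_jw_j\Big[u_+\big(v_j-e_+(w_j\xi)\big)^+-u_-\big(e_-(w_j\xi)-v_j\big)^+\Big].$$
Here $(\cdot)^+$ is the positive part. Hence any zero of $R_v$ yields $\Pi(v)$ through (3). For $v_0=0$, the value $\xi_0=0$ is such a zero.

### 5.2 A Single Coordinate

We first study one coordinate with the window held at $\xi=0$. Let $\bar v_0=0$ and
$$\bar v_t=c\cdot\mathrm{median}\{e_-,\bar v_{t-1},e_+\}+sg_t,\qquad g_t\sim\mathcal N(0,1).\tag{4}$$
For $t\ge1$, let $S_t=+$ if $\bar v_t>e_+$, let $S_t=-$ if $\bar v_t<e_-$, and let $S_t=0$ otherwise. Call $t$ a *contact* if $S_t\ne0$, and set $u_0=m_0=0$.

At each step and for each side, with probability $q$ the noise forces a contact on that side, whatever the past. Copies of the chain driven by the same noise then coalesce. So the chain has a unique stationary law, and the probabilities $\pi_\pm(t)=\Pr[S_t=\pm]\ge q$ converge geometrically to their stationary values $\pi_\pm$.

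For $a,b\in\{+,-\}$, let $r_{ab}(k)$ be the probability that, after a contact on side $a$, the next contact comes $k$ steps later on side $b$. Define
$$K=\sum_a\pi_am_au_a,\qquad A_k=c^k\sum_{a,b}\pi_am_a\,r_{ab}(k)\,u_b\quad(k\ge1).$$
The ratio $\sum_kA_k/K$ is the gain of the feedback.

**Lemma 5.2.** *For $\alpha=\beta/2$, we have $\sum_kA_k>K$. There is also an $\alpha$ with $|\alpha|\le2\eta/(q^2|\beta|)$ for which $\sum_kA_k=K$.*

*Proof.* Let $r_{ab}=\sum_kr_{ab}(k)\ge q$. Decomposing the stationary chain according to its last contact gives
$$\pi_b=\sum_a\pi_ar_{ab},\qquad \sum_{a,b,k}k\,\pi_ar_{ab}(k)=1.$$
The first identity shows that $F:=\pi_+r_{+-}=\pi_-r_{-+}\ge q^2$. With $\bar M=(M_++M_-)/2$,
$$\sum_{a,b}\pi_am_ar_{ab}u_b-K=F(u_+-u_-)(m_--m_+)=4F\bar M\alpha(\beta-\alpha).$$
We have $0<1-c^k\le\eta k$, $m_a\le2\bar M$ and $u_b\le3/2$. The second identity therefore gives
$$\sum_kA_k-K=4F\bar M\alpha(\beta-\alpha)-D(\alpha),\qquad 0<D(\alpha)\le3\eta\bar M .$$
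This expression is continuous in $\alpha$, and it is negative at $\alpha=0$. For $\alpha$ between $2\eta/(q^2\beta)$ and $\beta/2$, its first term is at least $2q^2\bar M|\alpha\beta|\ge4\eta\bar M$, so it is positive. ∎

From now on, $\alpha$ is one of these two values, and $\lambda\ge1$ solves $\sum_kA_k\lambda^{-k}=K$. Since (4) does not start in equilibrium, we also need
$$K(t)=\sum_a\pi_a(t)m_au_a,\qquad A(t,k)=c^{t-k}\sum_{a,b}\pi_a(k)m_a\,r_{ab}(t-k)\,u_b .$$
Define $G(t,k)$ by requiring that, for any inputs $h_t$, the triangular system
$$K(t)X_t=h_t+\sum_{k=1}^{t-1}A(t,k)X_k\tag{5}$$
has the solution $X_t=\sum_{k=1}^tG(t,k)h_k$.

**Lemma 5.3.** *We have $G(t,k)=\Theta(\lambda^{t-k})$. If $\lambda=1$, then $G(t,k)$ tends to a constant $G_\infty>0$ as $k\to\infty$ and $t-k\to\infty$.*

*Proof.* Expanding (5) gives
$$G(t,k)=\sum_{k=t_0<\dots<t_l=t}\frac1{K(t_0)}\prod_{i=1}^l\frac{A(t_i,t_{i-1})}{K(t_i)}.$$
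The numbers $\epsilon_t=\max_a|\log(\pi_a(t)/\pi_a)|$ are summable. We have $|\log(K(t)/K)|\le\epsilon_t$ and $|\log(A(t,k)/A_{t-k})|\le\epsilon_k$. Hence $G(t,k)$ is within a factor $\exp(2\sum_{i\ge k}\epsilon_i)$ of
$$K^{-1}\lambda^{t-k}U(t-k),$$
where $U(j)$ is the probability that a renewal process with increment law $(A_k\lambda^{-k}/K)_{k\ge1}$ visits $j$.

This law has finite mean and positive mass at $1$. So $0<U(j)\le1$, and by the renewal theorem [11], $U(j)$ converges to the reciprocal of the mean. ∎

Finally, define
$$f(v)=u_+(v-e_+)^+-u_-(e_--v)^+,\qquad \Xi=\sum_{t=1}^TG(T,t)f(\bar v_t).$$
Let $\tau_i$ be the first contact at or after time $i$. Set
$$Y_i=c^{\tau_i-i}\,u_{S_{\tau_i}}\,G(T,\tau_i)$$
if $\tau_i\le T$, and $Y_i=0$ otherwise. A small change in $g_i$ propagates through (4) until time $\tau_i$ and is then erased. Thus $\Xi$ is a Lipschitz function of $(g_1,\dots,g_T)$, with $\partial\Xi/\partial g_i=sY_i$ almost everywhere. Projection onto the linear functions of $g$, and the Gaussian Poincaré inequality, give
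$$s^2\sum_i(\mathbb EY_i)^2\le\operatorname{Var}\Xi\le s^2\sum_i\mathbb EY_i^2.\tag{6}$$

### 5.3 The Full Iteration

Every run in Theorem 5.1 has the form
$$v_{t,j}=c\,\psi'(\theta_{t-1,j})+sg_{t,j}+w_j\nu_t/\sqrt p .$$
Here $\nu_t=\nu\le s\mu$ if step $t$ uses $\mathcal L'$, and $\nu_t=0$ otherwise. Let $\bar v_{t,j}$, $S_{t,j}$ and $\Xi_j$ be the independent copies of the objects of Section 5.2 driven by $(g_{t,j})_t$.

Let $\Lambda=T^3\lambda^T$, and let $p$ be the smallest even integer that is at least $\Lambda^6$. The adversary computes
$$\hat X=\frac{\sqrt p}{u_+}\Big(\max_{j\le p/2}\theta_{T,j}-x_+\Big).$$

**Lemma 5.4.** *With probability $1-O(1/T)$,*
$$\hat X=\frac1{\sqrt p}\sum_jw_j\Xi_j+\sum_{i=1}^T\nu_i\,\mathbb EY_i+O\Big(\frac1T\sum_{t=1}^TG(T,t)\Big).$$

*Proof.* For the chain (4), let $\ell_t$ be the last contact before $t$, or $0$ if there is none. By the Markov property,
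$$K(t)=\mathbb E[m_{S_t}u_{S_t}],\qquad A(t,k)=\mathbb E\big[c^{t-k}m_{S_k}u_{S_t}\mathbf 1\{\ell_t=k\}\big].$$
In particular, $K(t)=\Theta(1)$ and $\sum_kA(t,k)=O(1)$. Define also
$$B(t)=\mathbb E\Big[u_{S_t}\sum_{i=\ell_t+1}^tc^{t-i}\nu_i\Big],\qquad Z_t=\frac1{\sqrt p}\sum_jw_jf(\bar v_{t,j}).$$

*A high-probability event.* Call $j$ *bad* if, for some $1\le t\le T$, the value $\bar v_{t,j}$ is within $C\Lambda/\sqrt p$ of $e_-$ or $e_+$. Here $C$ is a sufficiently large constant. Each $\bar v_{t,j}$ has density at most $1/s$, so $j$ is bad with probability $O(T\Lambda/\sqrt p)$. Each $Z_t$ has mean zero and variance $O(1)$. By the Markov and Chebyshev inequalities, the following hold together with probability $1-O(1/T)$.

1. The fraction of bad coordinates is at most $T^2\Lambda/\sqrt p$.
2. Each of the expectations $K(t)$, $A(t,k)$ and $B(t)$ is within $T^2/\sqrt p$ of the corresponding average over the $p$ copies.
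3. $|Z_t|\le T$ for all $t\le T$.
4. At least $qp/4$ indices $j\le p/2$ have $S_{T,j}=+$.

*The induction.* On this event, we show that $R_{v_t}$ has a zero $\xi_t=X_t/\sqrt p$ with $|X_t|\le\Lambda$, and that (5) holds with
$$h_t=Z_t+B(t)+O(1/T).\tag{7}$$
Assume this for times before $t$, and put $X_0=0$. The median is $1$-Lipschitz in the supremum norm of its three arguments. So (3) gives $|v_{k,j}-\bar v_{k,j}|=O(\Lambda/\sqrt p)$ for all $k\le t$ and all $j$.

Consider $\xi=X/\sqrt p$ with $|X|\le\Lambda$. Suppose $j$ is not bad. Up to time $t$, coordinate $j$ then passes the ends of its window at the same times, and on the same sides, as its copy of (4). Write $\ell$ for the last contact of that copy before $t$. The $j$-th term of $R_{v_t}(\xi)$ equals
$$w_jf(\bar v_{t,j})+\frac{u_{S_{t,j}}}{\sqrt p}\Big[c^{t-\ell}m_{S_{\ell,j}}X_\ell+\sum_{i=\ell+1}^tc^{t-i}\nu_i-m_{S_{t,j}}X\Big]+O(\Lambda^2/p).$$
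The first term in brackets is absent if $\ell=0$, and the error comes from the expansion of $e_\pm(\cdot)$. For bad $j$, the same expression is valid with error $O(\Lambda/\sqrt p)$.

Sum over $j$ and divide by $\sqrt p$. By items 1 and 2, the total error is $O(T^2\Lambda^2/\sqrt p)=O(1/T)$. Thus, uniformly for $|X|\le\Lambda$,
$$\frac{R_{v_t}(X/\sqrt p)}{\sqrt p}=Z_t+B(t)+\sum_{k<t}A(t,k)X_k-K(t)X+O(1/T).$$
The constant in this error depends on the induction hypothesis only through $|X_k|\le\Lambda$, so it does not grow with $t$.

By (7), item 3 and Lemma 5.3, each earlier $X_k$ is $O(T^2\lambda^T)=O(\Lambda/T)$. The terms that do not involve $X$ are therefore $O(\Lambda/T)$. For large $T$, the left side changes sign on $[-\Lambda,\Lambda]$, and any zero satisfies (5) and (7). This completes the induction.

*Reading the window.* By items 1 and 4, some coordinate $j\le p/2$ of $\theta_T$ is at the upper end of its window. Hence
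$$\hat X=X_T=\sum_tG(T,t)h_t.$$
Finally, $\sum_tG(T,t)Z_t=p^{-1/2}\sum_jw_j\Xi_j$. For a contact $t$, the conditions $\ell_t<i\le t$ and $\tau_i=t$ are equivalent, so $\sum_tG(T,t)B(t)=\sum_i\nu_i\,\mathbb EY_i$. ∎

*Proof of Theorem 5.1.* (a) Choose $\alpha$ with $\sum_kA_k=K$. Then $\lambda=1$ and $p=O(T^{18})$.

We have $\Pr[\tau_i-i\ge k]\le(1-q)^k$, so $\mathbb Ec^{\tau_i-i}\ge1-\eta/q$. By Lemma 5.3, $G$ is bounded. Also $G(T,\tau_i)=G_\infty+o(1)$ with probability $1-o(1)$, uniformly for $\sqrt T\le i\le T-\sqrt T$. Therefore
$$\sum_i\mathbb EY_i\ge(1-o(1))(1-|\alpha|)(1-\eta/q)\,G_\infty T,\qquad \sum_i\mathbb EY_i^2\le(1+o(1))(1+|\alpha|)^2G_\infty^2T.$$
By (6), $V:=\operatorname{Var}\Xi=\Theta(T)$. The error in Lemma 5.4 is $O(1)=o(\sqrt V)$.

Since $\sum_jw_j=0$ and $\mathbb E|\Xi|^3=O(T^3)$, the Berry–Esseen theorem shows that $(pV)^{-1/2}\sum_jw_j\Xi_j$ converges in law to $\mathcal N(0,1)$. Thus $\hat X/\sqrt V$ is asymptotically standard normal under $\mathcal L$. Under $\mathcal L'$, every $\nu_i$ equals $s\mu/\sqrt T$, and the statistic is shifted by at least
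$$\mu\,\frac{1-|\alpha|}{1+|\alpha|}\Big(1-\frac\eta q\Big)-o(1)\ \ge\ \mu'-o(1),\qquad \mu'=\mu\Big(1-\frac{5\eta}{q^2|\beta|}\Big).$$
The event $\{\hat X>0\}$ has probability $\frac12+o(1)$ under $\mathcal L$, and at least $\Phi(\mu')-o(1)$ under $\mathcal L'$. Hence $\mu\sqrt{T_{\sf eff}/T}\ge\mu'-o(1)$.

(b) Choose $\alpha=\beta/2$. Then $\lambda>1$ and $p=e^{O(T)}$. By Lemma 5.3,
$$\mathbb EY_1\ge qu_+G(T,1)=\Omega(\lambda^T),\qquad \sum_i\mathbb EY_i^2=O(\lambda^{2T}),\qquad \mathbb E|\Xi|^3=O(\lambda^{3T}).$$
So $V=\Theta(\lambda^{2T})$, and the error in Lemma 5.4 is $O(\lambda^T/T)=o(\sqrt V)$. As before, $\hat X/\sqrt V$ is asymptotically standard normal in the first run. In the second run it is shifted by $s\mu\,\mathbb EY_1/\sqrt V=\Omega(1)$. ∎

## A Notation Reference

| Symbol | Meaning |
|---|---|
| $\Psi$ | Public loss and mirror map |
| $\mathcal L,\mathcal L'$ | Losses of neighboring private datasets |
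| $\kappa,\omega$ | Condition number of $\Psi$; relative Hessian mismatch |
| $\eta,\sigma,\Delta$ | Step size; gradient noise; gradient sensitivity |
| $c,s,\nu$ | $1-\eta$; $\eta\sigma$; $\eta\Delta$ |
| $v_t,\Pi,\Gamma$ | Dual iterate; map from dual vectors to models; noiseless dual step |
| $T_{\sf eff}$ | Number of composed steps with the same GDP parameter as $\theta_T$ |

## B The Lower Bound in Theorem 3.1

We start from Euclidean gradient descent and change the Hessians only in small neighborhoods of its trajectory.

**Local matrices:** Call a pair *strictly admissible* if all four matrix inequalities are strict. Such pairs form a convex, dense subset of the admissible pairs. They include $(mI,mI)$ for $1<m<\kappa$, where the quantities defining $\rho_{\sf con}$ and $\rho_{\sf unc}$ both equal $c$. Fix such an $m$. By continuity and Lemma 3.2, every $\varrho\in[c,\rho)$ is attained by a strictly admissible $2\times2$ pair.

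By rotating that pair, we can choose unit vectors $u_0,\dots,u_{T+1}\in\mathbb R^2$ and strictly admissible pairs $(M_t,H_t)$ with $J_t^\top u_{t+1}=\varrho u_t$, where
$$J_t=\frac{(M_t-\eta H_t)u_tu_t^\top}{u_t^\top M_tu_t}\ \text{ (constrained)},\qquad J_t=I-\eta H_tM_t^{-1}\ \text{ (unconstrained)}.$$

**Trajectory:** Write $\theta=(z,x)\in\mathbb R^2\times\mathbb R^2$. Let $z^\circ=(2,0)$, $z_0=(1,1)/\sqrt2$ and $\hat z_t=cz_{t-1}+\eta z^\circ$.

In the unconstrained case, put $z_t=\hat z_t$. In the constrained case, put $z_t=\hat z_t/\|\hat z_t\|$, and let $\mathcal C$ be the convex hull of the segments $\{z_t\}\times[-u_t,u_t]$ for $0\le t\le T$. The polar angles of the $z_t$ are positive and strictly decreasing, so these points are distinct. In the constrained case, $\langle\hat z_t,z_{t-1}\rangle>1$, so $\|\hat z_t\|>1$.

**Losses:** Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\epsilon>0$, put
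$$\chi_t(\theta)=\phi\big(\epsilon\log(\|\theta-(z_t,0)\|/r)\big),$$
with $r$ small enough that the supports are disjoint. At distance $d$ from $(z_t,0)$, we have $\|\nabla\chi_t\|=O(\epsilon/d)$ and $\|\nabla^2\chi_t\|=O(\epsilon/d^2)$. With sums over $0\le t\le T$, define
$$\begin{aligned}\Psi&=\tfrac m2\|\theta\|^2+\tfrac12\sum_t\chi_t\,x^\top(M_t-mI)x,\\ \mathcal L&=\tfrac m2\|\theta-(z^\circ,0)\|^2+\tfrac12\sum_t\chi_t\,x^\top(H_t-mI)x,\\ \mathcal L'&=\mathcal L-(1-C\epsilon)\Delta\sum_t\chi_t\,\langle u_{t+1},x\rangle .\end{aligned}$$
For a suitable constant $C$, the sensitivity is at most $\Delta$. At every point, $(\nabla^2\Psi,\nabla^2\mathcal L)$ is within $O(\epsilon)$ of a convex combination of $(mI,mI)$ and one of the pairs $(mI\oplus M_t,\,mI\oplus H_t)$. So Assumption 1.1 holds if we take first $\epsilon$, and then $\Delta$, sufficiently small.

We start at $\theta_0=(z_0,0)$, and use (1) with $v_0=\nabla\Psi(\theta_0)$. Subtracting a linear function from $\Psi$ makes $\theta_0$ the pre-trained model without changing the updates.

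**Dynamics:** Let $v=(v^z,v^x)$ be close to $(m\hat z_t,0)$, where $1\le t\le T$. We claim that $\Pi(v)$ is close to $(z_t,0)$, and that the second block of $\Gamma(v)$ is $J_tv^x$.

Without constraints this is immediate, because $\Psi$ and $\mathcal L$ are quadratic near $(z_t,0)$. With constraints, consider
$$\theta=\Big(z_t,\ \frac{\langle u_t,v^x\rangle}{u_t^\top M_tu_t}\,u_t\Big).$$
The vector $v-\nabla\Psi(\theta)$ is orthogonal to $(0,u_t)$, and it is close to $m(\|\hat z_t\|-1)(z_t,0)$. Since $\langle z_t,z_k-z_t\rangle<0$ for $k\ne t$, it lies in the normal cone of $\mathcal C$ at $\theta$. Thus $\theta=\Pi(v)$, and the claim follows.

Now let $\sigma,\Delta\to0$ with their ratio fixed. With probability tending to one, both runs stay in these neighborhoods for all $T$ steps. The scalar $Q_t=\langle u_t,v_t^x\rangle$ then satisfies $Q_0=0$ and
$$Q_t=\varrho Q_{t-1}+s\langle u_t,g_t^x\rangle,$$
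with an additional drift $(1-C\epsilon)\nu$ under $\mathcal L'$. Moreover, $Q_T=\langle(0,u_T),\nabla\Psi(\theta_T)\rangle$ is a function of the output. Thresholding it gives
$$T_{\sf eff}\ge(1-C\epsilon)^2N_T(\varrho)-o(1).$$

Take $\varrho=1$ if $\rho>1$, and let $\varrho\uparrow\rho$ otherwise. Since $\epsilon$ is arbitrarily small, this matches the upper bound. Finally, replacing each loss $F$ by $R^2F(\cdot/R)$, and $\mathcal C$ by $R\,\mathcal C$, preserves the Hessian bounds and gives the same $T_{\sf eff}$ at noise $R\sigma$ and sensitivity $R\Delta$. The supremum is therefore the same for any prescribed $\sigma$ and $\Delta$. ∎
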